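# Federated TD Learning before the Chains Mix: Optimal Trajectory Lengths in Heterogeneous Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for federated Temporal Difference (TD) learning under Markov noise require every agent to run for at least the mixing time $\tau$, however many agents take part. With heterogeneous environments this seems unavoidable, since each agent has its own steady state. We show that it can be avoided, and we determine by how much. On any fixed finite state space, the trajectory length that $N$ heterogeneous agents need to evaluate a policy to accuracy $\varepsilon$ is, up to constants,
$$
\frac{\tau}{N\varepsilon^{2}}+\frac{\tau\ln^{2}(1/\varepsilon)}{\ln(N/\varepsilon)}+\sqrt{\tau}\,\ln(1/\varepsilon).
$$
The upper bound covers the average-reward and discounted criteria and all ergodic chains, reversible or not. It is attained without knowing $\tau$. It rests on a fast-forwarding theorem: path-dependent weights let about $\sqrt H$ steps of an unknown chain reproduce about $H$ steps in expectation. Weights that depend only on time provably cannot do this. At an arbitrarily small loss in the exponents, the constants become polynomial in the number of states.

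**Index Terms:** Federated learning, Markov processes, reinforcement learning, sample complexity.

## I. Introduction

In Federated Reinforcement Learning (FRL), several agents interact with their own environments and a server combines what they learn. The main promise of FRL is a linear speedup: $N$ agents with $T$ samples each should have a mean squared error of order $1/(NT)$. Under Markovian sampling, this was proved for identical environments in [2] and for heterogeneous ones in [3], [4].

Naskar, Thoppe, Negi, and Gupta [1] obtained such a speedup with no knowledge of problem parameters, under both the average-reward and discounted criteria. They show that federated TD with Polyak–Ruppert (PR) averaging converges to the agents' mean average reward $r^*$ and to a pooled TD solution $\theta^*$. Their bounds contain terms of order $T^{-2}$ or larger that do not shrink with $N$. They also apply only once $T$ exceeds the mixing time. They therefore say little about a large population of short-lived agents.

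The second restriction looks intrinsic. Identical agents could pool their transitions, estimate the common chain, and compute its stationary law. Heterogeneous agents cannot, because the stationary law of an averaged chain is not the average of the stationary laws. Each chain is observed once, along a path that may be too short to reach its steady state.

The simulation literature handles initialization bias by deleting early samples [5], by fitting a model to the transient [6], or by coupling copies of a chain [7]. Deletion waits for mixing, fitting assumes a model, and coupling needs control of a simulator. For *reversible* chains, Chebyshev polynomials reproduce $H$ steps with about $\sqrt H$ steps [8], [9]. This relies on a real spectrum, which chains induced by a policy rarely have. Heterogeneous populations with few samples per member have been studied for two-state chains [10] and for coins [11], [12].

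This leaves a basic question about the model of [1]: how short can the trajectories be when the agents are numerous? Our contributions are as follows.

- **Optimal trajectory length.** We determine it up to constants for each fixed state space, jointly in $N$, $\varepsilon$, and $\tau$. Linear speedup extends to exponentially many agents and no further. Collaboration also shortens the burn-in, by a factor of order $\ln N$ and down to $\sqrt\tau$.
- **Fast-forwarding without reversibility.** We prove a square-root acceleration for all finite Markov chains, using one universal set of path weights. To our knowledge, no such result was known.
- **Growing state spaces.** For $n$ states, we obtain the exponent $1/2+\delta$ with constants polynomial in $n$. A polynomial dependence on $n$ is necessary.
- **A separation from averaging.** Estimators that weight rewards by time alone need $T\gtrsim\tau^{n/(n+2)}$, even with signed weights.

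Table I compares these results with earlier work.

**Table I.** Federated policy evaluation under Markov noise.

| Reference | Heterogeneous | Parameter-free | Covers $T\ll\tau$ | Optimal order for all $N$ |
|---|---|---|---|---|
| [2] | ✗ | ✗ | ✗ | ✗ |
| [3], [4] | ✓ | ✗ | ✗ | ✗ |
| [1] | ✓ | ✓ | ✗ | ✗ |
| **This work** | ✓ | ✓ | ✓ | ✓ (fixed $n$) |

## II. Setup and Problem Formulation

Each agent $i\in[N]$ has its own Markov Decision Process on a common state space $\mathcal S$ of size $n\ge2$. All agents follow one stationary policy, which induces the transition matrix $P_i$ at agent $i$. From an arbitrary initial state, agent $i$ observes the transitions and rewards $(s^i_t,R^i_t,s^i_{t+1})$ for $0\le t<T$. The trajectories are independent and cannot be reset. A feature map $\phi:\mathcal S\to\mathbb R^d$ is given.

For a stochastic matrix $P$, let $\bar d(P)=\max_{x,x'}\|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}$. This coefficient is convex and submultiplicative. It also bounds the distance from each row of $P$ to a stationary law.

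- $\mathcal A_1$ **(Ergodicity).** Each $P_i$ is irreducible, and $\bar d(P_i^\tau)\le1/e$ for a positive integer $\tau$.
- $\mathcal A_2$ **(Boundedness).** $|R^i_t|\le1$ and $\|\phi(s)\|\le1$.

Any finite family of irreducible aperiodic chains satisfies $\mathcal A_1$ for some $\tau$. We place no bound on the heterogeneity.

Let $\gamma=1$ for the average-reward criterion and $\gamma\in[0,1)$ for discounting. Define
$$
Z^i_t=\Big(\phi(s^i_t)[\phi(s^i_t)-\gamma\phi(s^i_{t+1})]^\top,\ R^i_t\phi(s^i_t),\ \phi(s^i_t),\ R^i_t\Big).
$$
As a Euclidean vector, it has norm at most $3$. Let $Z^*_i$ be its stationary mean, and write $Z^*=\frac1N\sum_iZ_i^*=(A,b,v,r^*)$. The pooled TD solution is
$$
\theta^*=A^{-1}(b-vr^*)\ \text{ if }\gamma=1,\qquad \theta^*=A^{-1}b\ \text{ if }\gamma<1.\tag{1}
$$
These are the limits of the algorithms in [1]. Statements about $\theta^*$ assume that the least singular value $\lambda$ of $A$ is positive, which the feature conditions of [1] guarantee.

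Let $T^*=T^*(n,\tau,N,\varepsilon)$ be the least $T$ for which some estimator has $\mathbb E(\hat r-r^*)^2\le\varepsilon^2$ on every system satisfying $\mathcal A_1$ and $\mathcal A_2$. The estimator may know $\tau$ and see all the trajectories.

A *path* of length $l\ge0$ is a sequence $\omega=(x_0,\dots,x_l)$ of states. We write $\omega:x_0\to x_l$ and $P(\omega)=\prod_{t=1}^lP(x_{t-1},x_t)$. Throughout, $\ell=\ln(1/\varepsilon)$. The letters $c,C$ denote positive absolute constants, and subscripts show any further dependence.

## III. Main Results

Fix an exponent $\alpha\in[1/2,1)$ and set
$$
\Lambda=16^{n^2}\ \text{ if }\alpha=\tfrac12,\qquad \Lambda=n^{C_\alpha}\ \text{ if }\alpha>\tfrac12,
$$
where $C_\alpha$ is a large enough constant. Algorithm 1 is a one-round form of least-squares TD [13]. It weights each sample according to the path that led to it.

> **Algorithm 1: FastFedTD**
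>
> **Input:** $N$, $T$, $n$, and a target accuracy $\varepsilon\le1/2$.
>
> 1. Set $k=\lceil\log_2(18/\varepsilon)\rceil$, $m_0=\big\lfloor\frac{\ln N}{16\ln(3n)}\big\rfloor$, and $m=\min\{m_0,T-1\}$.
> 2. If $m<16\Lambda k$, agent $i$ sends the average $\hat Z_i$ of $Z^i_t$ over $\lfloor T/2\rfloor\le t<T$.
> 3. Otherwise, set $\Delta=\lfloor(T-1)/m\rfloor$ and $H=(m/(\Lambda k))^{1/\alpha}$. Using the weights of Theorem III.1, agent $i$ sends
> $$\hat Z_i=\sum_{j=0}^m w(s^i_0,s^i_\Delta,\dots,s^i_{j\Delta})\,Z^i_{j\Delta}.$$
> 4. The server forms $\hat Z=\frac1N\sum_i\hat Z_i=(\hat A,\hat b,\hat v,\hat r)$. It returns $\hat r$ and the plug-in solution $\hat\theta$ of (1), with $\hat\theta=0$ if $\hat A$ is singular.

The algorithm uses neither $\tau$, nor $\lambda$, nor a bound on the heterogeneity. Its weights imitate the kernel
$$
K_H(P)=[I+H(I-P)]^{-1}=\sum_{j\ge0}\frac{H^j}{(H+1)^{j+1}}P^j,\tag{2}
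$$
which runs the chain for a geometric number of steps with mean $H$.

**Theorem III.1 (Fast-forwarding).** *Let $H\ge1$, let $k\ge1$ be an integer, and let $m=\lfloor\Lambda kH^\alpha\rfloor$. There are real weights $w(\omega)$ on paths of length at most $m$, depending only on $(n,\alpha,H,k)$, such that for every stochastic matrix $P$ and every state $x$,*
$$
\sum_y\Big|\sum_{\omega:x\to y}w(\omega)P(\omega)-K_H(P)^k(x,y)\Big|\le2^{-k},
\qquad
\sum_y\sum_{\omega:x\to y}|w(\omega)|\le(3n)^{4m}.
$$

**Theorem III.2 (FastFedTD).** *Assume $\mathcal A_1$ and $\mathcal A_2$, and let $\beta=1/\alpha-1$. If*
$$
T\ge\frac{C\tau}{N\varepsilon^2}+C\Lambda^2\ln(3n)\left[\tau\ell\Big(\frac{\ell}{\ln(N/\varepsilon)}\Big)^{\beta}+\tau^\alpha\ell\right],\tag{3}
$$
*then, under either criterion,*
$$
\mathbb E(\hat r-r^*)^2\le\varepsilon^2,\qquad
\mathbb E\min\{1,\|\hat\theta-\theta^*\|^2\}\le\frac{4(4+\|\theta^*\|)^2}{\lambda^2}\,\varepsilon^2 .
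$$

**Theorem III.3 (Lower bound).** *There is an absolute $\varepsilon_0>0$ such that, for all $N\ge1$, $\tau\ge8n$, and $\varepsilon\le\varepsilon_0$,*
$$
T^*\ge c\left[\frac{\tau}{N\varepsilon^2}+\frac{\tau\ell^2}{\ln(N/\varepsilon)}+\sqrt{n\tau}\,\ell\right].\tag{4}
$$
*On $2n$ states, the same bound holds for estimating $\theta^*$ under either criterion, with $d=\lambda=1$ and $|\theta^*|\le1$.*

**Theorem III.4 (Weights that depend only on time).** *Let $n\ge3$ and $\hat r=\frac1N\sum_i\sum_{t<T}w_tR^i_t$, where the $w_t$ are deterministic real numbers. If $\mathbb E(\hat r-r^*)^2\le1/64$ on every system satisfying $\mathcal A_1$ and $\mathcal A_2$, then $T\ge c_n\tau^{n/(n+2)}$, whatever the value of $N$.*

**Remark III.5.** With $\alpha=1/2$, the bounds (3) and (4) agree up to a factor depending only on $n$. This gives the formula in the abstract. At fixed accuracy it reads $T^*\asymp\tau/\ln(eN)+\sqrt\tau$.

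**Remark III.6.** The tail average of Step 2 has error $O(\tau/(NT))$ once $T\ge2\tau\ln(eN)$, by (7) below. Conversely, take $\varepsilon=N^{-1/4}$ in (4), with $N$ large. If $T<c\tau\ln N$, every estimator has worst-case mean squared error above $N^{-1/2}$. Linear speedup therefore ends at $N=e^{\Theta(T/\tau)}$.

**Remark III.7.** Fix $\varepsilon\le\varepsilon_0$ and let $\tau\to\infty$, with $8n\le\tau$ and $N\ge e^{\sqrt\tau}$. Using (3) for each $\alpha>1/2$, together with (4), gives
$$
T^*=\tau^{1/2+o(1)}\quad\text{if and only if}\quad n=\tau^{o(1)}.
$$

**Remark III.8.** These results identify a statistical limit. Step 3 uses the identities of the visited states and has large constants, so we do not propose it as a practical method. The need for exponentially many agents is inherent, by (4).

## IV. Proofs

Section IV-A states three key lemmas and derives the theorems from them. Section IV-B proves these lemmas using two technical results, which are proved in Section IV-C.

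### A. Proofs of Theorems III.1–III.4

Let $\mathcal P$ be the set of nonnegative $n\times n$ matrices with row sums at most $1$. Put $\eta=1/H$, $L=I-P$, and $D(P)=\det(\eta I+L)$. For $P\in\mathcal P$,
$$
K_H(P)=\eta\,\operatorname{adj}(\eta I+L)/D(P).\tag{5}
$$
The numerator has degree less than $n$, so the task is to approximate $1/D$.

The approximation must use only monomials that a trajectory can estimate. View a monomial in the entries of $P$ as a directed multigraph. Call a polynomial *balanced* if, in each of its monomials, every vertex has equal in-degree and out-degree. Equivalently, it is invariant under $P\mapsto S^{-1}PS$ for all invertible diagonal $S$.

**Lemma IV.1.** *There is a balanced polynomial $G$ of degree at most $n\sqrt{3nH}$ with $2^{-n^2-n}\le GD\le1$ on $\mathcal P$.*

**Lemma IV.2.** *For $\alpha\in(1/2,1)$, there is a balanced polynomial $G$ of degree at most $n^{C'_\alpha}H^\alpha$ with $1/2\le GD\le1$ on $\mathcal P$.*

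The lower bound uses moment matching, following Wu and Yang [14].

**Lemma IV.3.** *Let $q>0$ and $M\ge1$ satisfy $(1+M)q\le1$, and let $k\ge0$ be an integer. There are laws $\nu_+,\nu_-$ for a number $u\in[q,(1+M)q]$ with the following properties.*

1. *The two means of $u/(u+q)$ differ by at least $\frac16e^{-3k/\sqrt M}$.*
2. *Draw $u$ and toss a coin of bias $u$ a total of $J$ times. The two laws of the tosses coincide if $J\le k$. In general, their total variation distance is at most $(2eJMq/(k+1))^{k+1}$.*

***Proof of Theorem III.1.*** Take $G$ from Lemma IV.1 if $\alpha=1/2$, and from Lemma IV.2 otherwise. Let $\sigma$ be the lower bound on $Y=GD$ given there. Write $K=K_H(P)$.

*Step 1: a polynomial approximation.* Let $J=\lceil4n^2k/\sigma\rceil$, and define the matrix polynomial
$$
F=\big[\eta\,G\operatorname{adj}(\eta I+L)\big]^k\sum_{j=0}^{J-k}\binom{j+k-1}{j}(1-Y)^j .
$$
Its degree is at most $J(\deg G+n)$. For $\alpha=1/2$, this is at most $15n^{7/2}2^{n^2+n}k\sqrt H\le\Lambda k\sqrt H$. For $\alpha>1/2$, it is at most $\Lambda kH^\alpha$ by the choice of $C_\alpha$. Hence $\deg F\le m$.

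By (5) and the negative binomial formula, $F=K^k\cdot\mathbb P(\mathrm{Bin}(J,Y)\ge k)$ on $\mathcal P$. Markov's inequality applied to $2^{-\mathrm{Bin}(J,Y)}$ bounds the complementary probability by $2^ke^{-\sigma J/2}$. The entries of $K^k$ lie in $[0,1]$, so
$$
|F_{xy}-K^k(x,y)|\le2^ke^{-2n^2k}\le2^{-k}3^{-n^2}/n\quad\text{on }\mathcal P.\tag{6}
$$

*Step 2: keeping only paths.* For diagonal $S$ we have $F(S^{-1}PS)=S^{-1}F(P)S$. Thus, in every monomial of $F_{xy}$, out-degree minus in-degree equals $\mathbf 1_x-\mathbf 1_y$. By Euler's theorem, such a monomial equals $P(\omega)$ for some $\omega:x\to y$, provided its edges and the vertex $x$ form a connected graph.

Let $\mathcal E_x$ be the family of edge sets with this connectivity property, including the empty set. Let $P_E$ be $P$ with the entries outside $E$ set to zero, and define
$$
(\Pi_xf)(P)=\sum_{E\in\mathcal E_x}\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}f(P_{E'}).
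$$
By inclusion–exclusion, $\Pi_x$ keeps the monomials whose support lies in $\mathcal E_x$ and deletes the others. Therefore $\Pi_xF_{xy}=\sum_{\omega:x\to y}w(\omega)P(\omega)$, where each coefficient is assigned to one Euler path.

By (2), $K^k(x,y)$ is an absolutely convergent series of path monomials from $x$, so $\Pi_x$ fixes it. The sum defining $\Pi_x$ has at most $3^{n^2}$ terms, and each $P_{E'}$ lies in $\mathcal P$. Hence (6) gives
$$
|\Pi_xF_{xy}-K^k(x,y)|\le2^{-k}/n\quad\text{on }\mathcal P.
$$
Summing over $y$ proves the first claim.

*Step 3: the size of the weights.* The polynomial $\Pi_xF_{xy}$ is bounded by $2$ on the cube $[0,1/n]^{n^2}\subseteq\mathcal P$. Expand it in the products $\prod_e\mathsf T_{j_e}(2nP_e-1)$ of Chebyshev polynomials, with $\sum_ej_e\le m$. There are at most $(n^2+1)^m$ such products. By orthogonality, each coefficient has absolute value at most $2^{m+1}$.

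The coefficients of $\mathsf T_j(2nz-1)$ alternate in sign, so their absolute values sum to $\mathsf T_j(2n+1)\le(4n+2)^j$. Summing over $y$ bounds the total weight by $2n[2(n^2+1)(4n+2)]^m\le(3n)^{4m}$. ∎

***Proof of Theorem III.2.*** We first show that $\mathbb E\|\hat Z-Z^*\|^2\le\varepsilon^2$. Note that $\ell\le k\le9\ell$ and $0<\beta\le1$. For large $C$, (3) gives $T-1\ge16\Lambda k$.

*Suppose Step 2 is used.* By $\mathcal A_1$, each agent's bias is at most $6e^{-\lfloor T/(2\tau)\rfloor}$. Conditioning on the history up to $s^i_{t+1}$ gives, for $l\ge1$,
$$
\big|\mathbb E\langle Z^i_t-\mathbb EZ^i_t,\,Z^i_{t+l}-Z_i^*\rangle\big|\le36e^{-\lfloor(l-1)/\tau\rfloor}.
$$
Summing these covariances and using independence across agents yields
$$
\mathbb E\|\hat Z-Z^*\|^2\le C\Big(\frac\tau{NT}+e^{-T/\tau}\Big).\tag{7}
$$
In this case $m_0<16\Lambda k$, so $\ln(N/\varepsilon)=O(\Lambda\ell\ln(3n))$. Hence (3) makes $T$ a large multiple of $\tau/(N\varepsilon^2)+\tau\ell$, and (7) is at most $\varepsilon^2$.

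*Suppose Step 3 is used.* Then $H\ge16$ and $\Delta\ge T/(2m)$. We claim that
$$
T\ge32\tau m/H=32\tau\Lambda k(\Lambda k/m)^\beta.\tag{8}
$$
If $m=m_0$, then $\ln(N/\varepsilon)\le33m\ln(3n)$, and (8) follows from the first bracketed term in (3). If $m=T-1$, the second bracketed term gives $m\ge\Lambda k(32\tau)^\alpha$. Then $H\ge32\tau$, and (8) follows again.

Consequently $H\ge16\max\{1,\tau/\Delta\}\ge8\lceil\tau/\Delta\rceil$. In the series for $K_H(P_i^\Delta)$, the terms with $j\Delta<\tau$ have total weight at most $1/8$. Therefore
$$
\bar d\big(K_H(P_i^\Delta)\big)\le\tfrac18+\tfrac1e<\tfrac12 .
$$
This kernel has the same stationary law as $P_i$. Each row of its $k$th power is thus within $2\cdot2^{-k}$ of that law in the $1$-norm.

Let $z_i(y)=\mathbb E[Z^i_t\mid s^i_t=y]$. By the Markov property,
$$
\mathbb E[\hat Z_i\mid s^i_0=x]=\sum_y z_i(y)\sum_{\omega:x\to y}w(\omega)\,P_i^\Delta(\omega).
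$$
Theorem III.1, applied to the matrix $P_i^\Delta$, now bounds the bias by $9\cdot2^{-k}\le\varepsilon/2$. It also gives $\|\hat Z_i\|\le3(3n)^{4m}\le3N^{1/4}$. The variance of $\hat Z$ is then at most $9N^{-1/2}$. This is at most $\varepsilon^2/2$, because $\ln N\ge16k$.

*The parameter.* Let $\delta=\|\hat Z-Z^*\|$, and note that $\lambda\le2$. If $\delta\le\lambda/2$, then $\|\hat A^{-1}\|\le2/\lambda$ and $\|\hat A(\hat\theta-\theta^*)\|\le(4+\|\theta^*\|)\delta$. Hence
$$
\min\{1,\|\hat\theta-\theta^*\|\}\le2(4+\|\theta^*\|)\delta/\lambda .
$$
This also holds when $\delta>\lambda/2$, since the right side then exceeds $1$. Square and take expectations. ∎

***Proof of Theorem III.3.*** For $u\in(0,1]$, consider the following chain on $\{0,\dots,n-1\}$, started at $0$. At each step it jumps to $0$ with probability $1/\tau$. Otherwise:

- a state $s<n-2$ moves to $s+1$;
- state $n-2$ moves to $n-1$ with probability $u$, and to $0$ with probability $1-u$;
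- state $n-1$ stays where it is.

The reward is $\mathbf 1\{s=n-1\}$. The jumps ensure $\mathcal A_1$.

Put $\rho=(1-1/\tau)^{n-1}\ge7/8$ and $q=1/\rho-1$. Then $q\le\frac{8(n-1)}{7\tau}\le\frac17$. In stationarity, the time since the last jump is at least $j(n-1)$ with probability $\rho^j$. The average reward is therefore
$$
\sum_{j\ge1}u(1-u)^{j-1}\rho^j=\frac u{u+q}.
$$
A trajectory is a function of $J=\lfloor T/(n-1)\rfloor$ coins of bias $u$ and of randomness that does not depend on $u$. We reveal these coins to the estimator, and note that $Jq\le2T/\tau$. Suppose the estimator always has mean squared error at most $\varepsilon^2$.

*The first term.* Give all agents $u=q$, or give all agents $u=q(1+40\varepsilon)$. The two targets differ by more than $6\varepsilon$. Thresholding $\hat r$ thus gives a test with both error probabilities at most $1/9$. By Pinsker's inequality, the Kullback–Leibler divergence between the two laws is at least $1$. It is also at most $CNJq\varepsilon^2$. Hence $T\ge c\tau/(N\varepsilon^2)$.

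If $N\le1/\varepsilon$, the first term of (4) dominates the other two, and we are done. Assume from now on that $N>1/\varepsilon$.

*A common test.* Apply Lemma IV.3 with any admissible $M$ and any $k\le\ell\sqrt M/12$. Draw the agents' biases independently, either all from $\nu_+$ or all from $\nu_-$. The two prior means of $r^*$ differ by at least $\varepsilon^{1/4}/6$.

Under either prior, the mean squared distance from $\hat r$ to the prior mean is at most $2\varepsilon^2+1/(2N)\le\varepsilon$. Thresholding gives a test whose error probabilities are at most $144\sqrt\varepsilon<1/4$. The two laws of the data must then be more than $1/2$ apart in total variation, which forces
$$
J\ge k+1\qquad\text{and}\qquad N\Big(\frac{2eJMq}{k+1}\Big)^{k+1}>\frac12.\tag{9}
$$

*The third term.* Take $M=1/q-1\ge3\tau/(4n)$ and $k=\lfloor\ell\sqrt M/12\rfloor$. The first part of (9) gives $T\ge(n-1)J\ge c\sqrt{n\tau}\,\ell$.

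*The second term.* Take $k=\lceil2\ln(N/\varepsilon)\rceil$ and $M=(12k/\ell)^2$. If $(1+M)q\le1$, the second part of (9) and $2^k\ge N$ give $JMq\ge k/(4e)$. Hence $T\ge c\tau\ell^2/k$. If $(1+M)q>1$, then $M\ge3\tau/(4n)$. In that case $\tau\ell^2/k=12\tau\ell/\sqrt M\le14\sqrt{n\tau}\,\ell$, which the third term already covers.

*The parameter.* Append to the state a fair sign $\varsigma$, drawn afresh at each step. Take $\phi=\varsigma$ and multiply the reward by $\varsigma$. For every $\gamma$, we then have $A=1$, $v=0$, and $\theta^*=b=\frac1N\sum_iu_i/(u_i+q)$. The argument above applies unchanged. Projecting $\hat\theta$ onto $[0,1]$ shows that it also covers the truncated loss of Theorem III.2. ∎

***Proof of Theorem III.4.*** We may assume that $\tau$ is large in terms of $n$. Let all agents walk on $\mathbb Z_n$ from $0$. They step by $+1$ with probability $u$, by $-1$ with probability $u'$, and otherwise stay, where $u+u'\le1/2$.

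Put $\zeta=e^{2\pi\mathrm i/n}$. Then $\mathbb E\zeta^{s_t}=z^t$, where $z=1-u(1-\zeta)-u'(1-\bar\zeta)$. These points $z$ fill a triangle $\mathcal T$ whose angle at the vertex $1$ is $\pi-2\pi/n$.

Every nontrivial eigenvalue of the walk has squared modulus at most $1-(u+u')(1-\cos\frac{2\pi}n)$. Since $|1-z|\le2(u+u')$, assumption $\mathcal A_1$ holds whenever $|1-z|\ge\delta:=C_n/\tau$.

Let $W(z)=\sum_tw_tz^t$. Applying the hypothesis to the rewards $1$, $\operatorname{Re}\zeta^s$, and $\operatorname{Im}\zeta^s$ gives
$$
|W(1)|\ge\tfrac78,\qquad |W(z)|\le\tfrac14\ \text{ for }z\in\mathcal T\text{ with }|1-z|\ge\delta .
$$
With $M=\max_{\mathcal T}|W|$, it follows that $W$ varies by at least $M/2$ within distance $\delta$ of $1$.

The Bernstein–Walsh inequality [15, Thm. 5.5.7] states that $|W|\le Me^{Tg}$, where $g$ is the Green function of the exterior of $\mathcal T$ with pole at infinity. The exterior angle at $1$ is $\pi(n+2)/n$, so the Schwarz–Christoffel formula gives $g(z)\le C_n|z-1|^{n/(n+2)}$.

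Put $\varrho=T^{-(n+2)/n}$. Then $|W|\le C_nM$ within distance $2\varrho$ of $1$. By Cauchy's estimate, $|W'|\le C_nM/\varrho$ within distance $\varrho$. The variation found above therefore requires $\delta\ge c_n\varrho$, which is the claim. ∎

### B. Proofs of the Key Lemmas

We need two technical results. The first concerns a scalar polynomial.

**Lemma IV.4.** *For each integer $\kappa\ge1$, there is a polynomial $g_\kappa$ of degree at most $\kappa-1$ such that, for $y\in(0,1]$,*
$$
g_\kappa(y)\ge1\qquad\text{and}\qquad0\le\frac1{g_\kappa(y)}-y\le\frac3{\kappa^2}(1-y).
$$

For the second, fix $p=1/\alpha\in(1,2)$. An *expansion* of a function $U$ on $\mathcal P$ is a representation $U=\sum_{h\ge0}U_h$, where each $U_h$ is a polynomial of degree at most $h$ that is nonnegative on $\mathcal P$. Its *cost* is the function $[U]=\sum_hh^pU_h$.

Expansions add termwise and multiply by convolution. Since $(h+h'+h'')^p\le3(h^p+h'^p+h''^p)$,
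$$
[UVW]\le3\big([U]VW+U[V]W+UV[W]\big).\tag{10}
$$

**Lemma IV.5.** *There is a constant $B_0\ge1$, depending only on $p$, with the following property. Suppose that $U<1$ on $\mathcal P$, and that $U$ has an expansion with $U_0=0$ and finite cost. Then $U^\star=1/(1-U)$ has an expansion whose terms are polynomials in the $U_h$, and*
$$
[U^\star]\le B_0\,U^\star[U]\,U^\star .
$$

***Proof of Lemma IV.1.*** The eigenvalues of $L$ may be complex. We replace its characteristic polynomial by a comparable polynomial with real roots.

First let every row sum of $P$ be less than $1$, so that $L$ is a nonsingular M-matrix. Let $e_j>0$ be the sum of its $j\times j$ principal minors, with $e_0=1$. Then $D=\sum_je_j\eta^{n-j}$. We use two known facts.

- For an M-matrix, the numbers $\bar e_j=e_j/\binom nj$ satisfy Newton's inequalities $\bar e_j^2\ge\bar e_{j-1}\bar e_{j+1}$ (Holtz [16]).
- A polynomial whose coefficients are positive and satisfy $a_j^2>4a_{j-1}a_{j+1}$ has only real roots (Hutchinson's criterion; see [17]).

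The first fact gives $e_j^2>e_{j-1}e_{j+1}$. The second then applies to $\tilde e_j=2^{-j^2}e_j$, so
$$
\tilde D(z):=\sum_j\tilde e_jz^{n-j}=\prod_{j=1}^n(z+\xi_j),\qquad0<\xi_j\le\tilde e_1\le n/2 .
$$
Comparing coefficients gives $\tilde D(\eta)\le D\le2^{n^2}\tilde D(\eta)$.

Let $\kappa=\lceil\sqrt{3nH}\rceil$ and $y_j=(\eta+\xi_j)/n\in[3/\kappa^2,1]$. Define
$$
G=2^{-n^2}n^{-n}\prod_jg_\kappa(y_j).
$$
Lemma IV.4 gives $\frac12\le y_jg_\kappa(y_j)\le1$. Hence $2^{-n^2-n}\le GD\le1$.

As a function of the $\xi_j$, $G$ is a symmetric polynomial of degree at most $n(\kappa-1)$. It is therefore a polynomial in the $\tilde e_j$ with the same bound on its weighted degree, where $\tilde e_j$ has weight $j$. Each $\tilde e_j$ is a balanced polynomial in $P$ of degree at most $j$. So $G$ is balanced and has degree at most $n\sqrt{3nH}$. The inequalities extend to all of $\mathcal P$ by continuity. ∎

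***Proof of Lemma IV.2.*** We apply Gaussian elimination and invert each pivot with Lemma IV.5. Each level of nesting multiplies the cost by a constant, so a fixed order could lose a factor exponential in $n$. We avoid this by eliminating in a random order, as in [18]. The nesting is then controlled by counting records, as for randomized search trees [19].

*Step 1: elimination.* Let $Q=P/(1+\eta)$, and label the states $1,\dots,n$ in some order. For $x,y>j$, let $\Omega^j_{xy}$ be the set of paths from $x$ to $y$ that have positive length and whose interior states lie in $\{1,\dots,j\}$. Put
$$
W^j_{xy}=\sum_{\omega\in\Omega^j_{xy}}Q(\omega),\qquad V_j=W^{j-1}_{jj}\le\frac1{1+\eta}.
$$
Splitting a path at its visits to $j$ gives
$$
W^j_{xy}=W^{j-1}_{xy}+W^{j-1}_{xj}\,V_j^\star\,W^{j-1}_{jy}.\tag{11}
$$
This is Gaussian elimination on $I-Q$, with pivots $1-V_j$. Hence $D=(1+\eta)^n\prod_j(1-V_j)$.

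Give $W^0_{xy}=Q(x,y)$ the expansion with a single term at $h=1$. Then (11) and Lemma IV.5 define expansions of finite cost for all $W^j_{xy}$ and $V_j^\star$. By induction, the expansion of $W^j_{xy}$ has zeroth term $0$, and its monomials have out-degree minus in-degree $\mathbf 1_x-\mathbf 1_y$. In particular, the terms of $V_j^\star$ are balanced.

*Step 2: cost and records.* A *record* of a sequence is an entry strictly larger than all earlier entries. For $\omega=(x_0,\dots,x_l)$ and $1\le t\le l$, let $\operatorname{rec}(\omega,t)$ be the total number of records in the two sequences
$$
(x_{t-1},x_{t-2},\dots,x_1)\qquad\text{and}\qquad(x_t,x_{t+1},\dots,x_{l-1}).
$$
These list the interior states as seen from edge $t$, looking backward and forward. Put $B_1=3B_0$ and $\Xi(\omega)=\sum_{t=1}^lB_1^{\operatorname{rec}(\omega,t)}$. We claim that
$$
[W^j_{xy}]\le\sum_{\omega\in\Omega^j_{xy}}Q(\omega)\,\Xi(\omega).\tag{12}
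$$
For $j=0$, this is an equality. For the inductive step, drop the superscript $j-1$. By (10) and Lemma IV.5, the product in (11) costs at most
$$
B_1\Big([W_{xj}]V_j^\star W_{jy}+W_{xj}V_j^\star[V_j]V_j^\star W_{jy}+W_{xj}V_j^\star[W_{jy}]\Big).
$$
A path of $\Omega^j_{xy}$ that visits $j$ splits at those visits into a prefix, some loops, and a suffix. By the inductive hypothesis, the last display is at most
$$
\sum_{\omega\in\Omega^j_{xy}\setminus\Omega^{j-1}_{xy}}Q(\omega)\;B_1\sum_{\omega'\text{ piece of }\omega}\Xi(\omega').
$$
When a piece is extended to the whole path, each of its edges keeps its records and gains $j$ as a new record on at least one side. Thus $B_1\sum_{\omega'}\Xi(\omega')\le\Xi(\omega)$. Adding the paths that avoid $j$ proves (12).

*Step 3: averaging over orders.* Let $X$ be the whole path of the chain with kernel $Q$, started at $j$ and killed with the missing probability. Its expected length is at most $H$.

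By (12), $V_j^\star[V_j]$ is at most the expected sum of $\Xi$ over the successive loops from $\Omega^{j-1}_{jj}$ with which $X$ begins. These loops occupy disjoint time steps, and extending a path cannot remove records. Hence
$$
V_j^\star[V_j]\le\mathbb E\,\Xi(X).\tag{13}
$$

Now choose the labeling uniformly at random. For a fixed starting state, the law of $X$ does not depend on the labeling. In any fixed sequence of states, the $i$th distinct state is a record with probability $1/i$, and these events are independent. By the Cauchy–Schwarz inequality, for each fixed $\omega$ and $t$,
$$
\mathbb E_{\rm order}B_1^{\operatorname{rec}(\omega,t)}\le\prod_{i=1}^n\Big(1+\frac{B_1^2}i\Big)\le(en)^{B_1^2}.
$$
So for each state, the average of (13) over labelings is at most $(en)^{B_1^2}H$.

*Step 4: truncation.* Let $G^{(j)}$ be the sum of the terms of $V_j^\star$ with $h\le M$. Then
$$
0\le1-(1-V_j)G^{(j)}\le M^{-p}(1-V_j)[V_j^\star]\le B_0M^{-p}V_j^\star[V_j].
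$$
Define $G=(1+\eta)^{-n}\,\mathbb E_{\rm order}\prod_jG^{(j)}$. This polynomial is balanced and has degree at most $nM$. Since $\prod_j(1-x_j)\ge1-\sum_jx_j$ for $x_j\in[0,1]$,
$$
1\ge GD\ge1-nB_0M^{-p}(en)^{B_1^2}H .
$$
Taking $M=\big(2nB_0(en)^{B_1^2}H\big)^\alpha$ completes the proof. ∎

***Proof of Lemma IV.3.*** Write $u=q[1+M(1-x)/2]$ with $x\in[-1,1]$. Define $\varsigma>0$ by $\cosh\varsigma=1+4/M$. Then
$$
\frac q{u+q}=\frac{2/M}{\cosh\varsigma-x},\qquad\varsigma\le\frac3{\sqrt M}.
$$
By a formula of Chebyshev [20], the uniform distance on $[-1,1]$ from $1/(\cosh\varsigma-x)$ to the polynomials of degree at most $k$ is $e^{-k\varsigma}/\sinh^2\varsigma$. The corresponding distance for $q/(u+q)$ is therefore
$$
E_k=\frac{e^{-k\varsigma}}{4+8/M}\ge\frac{e^{-k\varsigma}}{12}.
$$
By the Hahn–Banach theorem, some signed measure of norm $1$ annihilates these polynomials and integrates $q/(u+q)$ to $E_k$. Let $\nu_+$ and $\nu_-$ be twice its positive and negative parts. They are probability laws with the same first $k$ moments, and they satisfy the first claim.

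The probability vector of $J$ tosses is a polynomial of degree $J$ in $u$. This settles the case $J\le k$. By the product rule, its derivative of order $k+1$ has $1$-norm at most $(2J)^{k+1}$ on $[0,1]$. Its Taylor polynomial of degree $k$ at $q$ has the same mean under both laws. The remainder has $1$-norm at most $(2JMq)^{k+1}/(k+1)!$, which gives the second claim. ∎

### C. Proofs of the Remaining Technical Results

***Proof of Lemma IV.4.*** For $y=\sin^2x$ with $0<x\le\pi/2$, let
$$
f(y)=\frac{\sin^2\kappa x}{\kappa^2\sin^2x}=\frac{1-\mathsf T_\kappa(1-2y)}{2\kappa^2y}.
$$
This is Fejér's polynomial. It has degree $\kappa-1$, and $f(0)=1$. Put $a=(\kappa^2-1)/3$. We claim that $f(y)\le1/(1+ay)$.

If $\kappa x\ge\pi$, then $\kappa^2y\ge4$, and $f(y)\le1/(\kappa^2y)\le1/(1+ay)$. If $\kappa x<\pi$, use the function $\chi(x)=\csc^2x-x^{-2}$, which increases on $(0,\pi)$ from the value $1/3$. It gives
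$$
\kappa^2\csc^2\kappa x-\csc^2x=\kappa^2\chi(\kappa x)-\chi(x)\ge a .
$$
Multiplying by $y$ proves the claim.

Now set $g_\kappa(y)=[1-(1-y)f(y)]/y$, a polynomial of degree $\kappa-1$. The bounds $0\le f\le1/(1+ay)$ yield
$$
y\le\frac1{g_\kappa(y)}\le y+\frac{1-y}{1+a}.
$$
The lemma follows because $1+a\ge\max\{1,\kappa^2/3\}$. ∎

***Proof of Lemma IV.5.*** We improve an approximate reciprocal repeatedly, admitting terms of higher degree at each stage. This schedule is adapted from variable-time amplitude amplification [21].

Fix an even integer $B$ with $B^{2-p}\ge24$, and let $\kappa=B/2$. Then $3/\kappa^2\le\frac12B^{-p}$. Define
$$
q=1-U,\qquad q_i=1-\sum_{h<B^i}U_h,\qquad G_0=1,\qquad G_i=G_{i-1}\,g_\kappa(q_iG_{i-1}).
$$
The $q_i$ decrease from $q_0=1$ to $q>0$. Suppose $0<q_{i-1}G_{i-1}\le1$. Then Lemma IV.4 applies at $y=q_iG_{i-1}$ and gives
$$
G_i\ge G_{i-1},\qquad0\le\frac1{G_i}-q_i\le\frac{B^{-p}}2\Big(\frac1{G_{i-1}}-q_i\Big).
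$$
In particular $0<q_iG_i\le1$, so these bounds hold for all $i\geq1$. Also, $\deg G_i\le\kappa\deg G_{i-1}+(\kappa-1)B^i$. By induction, $\deg G_i\le B^{i+1}$.

Let $\delta_i=1/G_i-q\ge0$. Then $\delta_0=q_0-q$ and $\delta_i\le(q_i-q)+\frac12B^{-p}\delta_{i-1}$. Unrolling this recursion gives
$$
\sum_{i\ge0}B^{ip}\delta_i\le2\sum_{i\ge0}B^{ip}(q_i-q)=2\sum_hU_h\sum_{i:\,B^i\le h}B^{ip}\le4[U].
$$
Moreover, $0\le1/q-G_i=G_i\delta_i/q\le\delta_i/q^2$. Hence $G_i$ increases to $U^\star$.

Place $G_0$ at index $0$ and $G_{i+1}-G_i$ at index $B^{i+2}$. This is an expansion of $U^\star$, and
$$
[U^\star]\le\sum_{i\ge0}B^{(i+2)p}\frac{\delta_i}{q^2}\le\frac{4B^4[U]}{q^2}.
$$
The lemma holds with $B_0=4B^4$. ∎

## V. Conclusion and Future Directions

On a fixed state space, adding heterogeneous agents reduces the statistical cost of policy evaluation linearly and the cost of mixing logarithmically. The gains stop at trajectories of length about $\sqrt\tau$. For non-reversible chains, reaching this limit requires weights that depend on the observed path, and one universal choice of weights serves all chains.

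Two questions remain open. The first is the exact dependence on the number of states. Our lower bound has the floor $\sqrt{n\tau}$, while our upper bounds give $2^{O(n^2)}\sqrt\tau$ and $n^{O_\delta(1)}\tau^{1/2+\delta}$. The second is whether a similar acceleration is possible for control, where the policy changes along the trajectory.
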